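# Dempster's Rule without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dempster's Rule of Combination gives the correct weight of evidence for observations that are independent given the hypothesis. We ask how close to independent the observations must be if the rule is correct for every subset of them. We assume that all sets are finite and that no observation rules out a hypothesis. We characterize the weight functions for which the rule forces independence, and those for which it forces independence given an irrelevant hidden variable; in general it forces neither. Nevertheless, $k$ such observations carry between $1/k$ and $e/(e-1)$ times the information carried by independent observations with the same marginals. The first factor is optimal for each $k$, and the second is the best constant that works for all $k$, even if the comparison is made with all independent observations having the same weights.

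## 1. Introduction

Suppose that two experts examine a painting, which is either genuine or forged. Each gives it a score of $-2$, $-1$, $1$, or $2$. Only eight pairs of scores ever occur, with the following probabilities, in units of $1/171$.

| | $(1,2)$ | $(2,1)$ | $(1,-1)$ | $(-1,1)$ | $(2,-2)$ | $(-2,2)$ | $(-1,-1)$ | $(-2,-2)$ |
|---|---|---|---|---|---|---|---|---|
| genuine | 40 | 40 | 32 | 32 | 5 | 5 | 16 | 1 |
| forged | 4 | 4 | 32 | 32 | 5 | 5 | 64 | 25 |

How should a buyer combine the scores? For either expert alone, the scores $2,1,-1,-2$ have likelihood ratios $5,2,1/2,1/5$ in favor of the painting being genuine. The likelihood ratio of each pair is exactly the product of the two individual ratios. A buyer who treats the experts as independent therefore reaches the right posterior, whatever her prior. Yet the experts are far from independent. Their scores have the same absolute value unless both are positive, in which case the absolute values differ.

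It is tempting to think that the dependence is superficial. Perhaps both experts react to some circumstance, such as the lighting, which is of no use as evidence, and are independent once it is fixed. But this cannot be. Fix such a circumstance. Since it is of no use as evidence, every score keeps its likelihood ratio. Probabilities sum to 1 under both hypotheses, so each expert must sometimes give a positive score and sometimes a negative one. Choose one such score of each sign for each expert. By independence, all four combinations occur. Three of them force the four scores to have the same absolute value, and the fourth forbids it.

The example bears on the logic of evidence of Halpern and Pucella (2006) (HP from now on). Their axiom **E6** says that weights of evidence combine by Dempster's Rule, which amounts to multiplying likelihood ratios. Following Halpern and Fagin (1992), they justify it by assuming that the observations are independent given the hypothesis. The axiom itself mentions only weights, and so applies equally well to our experts. What else does it admit? In particular, can observations that obey it tell us more than any independent observations with the same weights?

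It has long been known that independence is not necessary for multiplying. Dawid, DeGroot, and Mortera (1995) study the joint distributions of opinions about an event that cohere with various pooling formulas, including the logarithmic one. Easwaran, Fenton-Glynn, Hitchcock, and Velasco (2016) describe likelihoods under which multiplying credences agrees with conditioning. Domingos and Pazzani (1997) and Zhang (2004) explain how the naive Bayes classifier can be optimal for dependent features. To our knowledge, it has not been asked when the rule can be explained by hidden independence, or how much information can be gained when it cannot.

We answer both questions for *positive* weight functions, those under which no observation rules out a hypothesis. We require the rule to be correct for every subset of $k$ sources of evidence. The first answer comes from the linear system that HP use to characterize weight functions, whose nonnegative solutions form a polytope. The rule forces independence exactly when this polytope is a point for all but at most one source. It forces hidden independence exactly when the polytope is a simplex for all but at most one source. We prove the latter by identifying the possible joint distributions with a tensor product of cones and applying a theorem of Aubrun, Lami, Palazuelos, and Plávala (2021). Under this identification, our experts are a rescaled version of the nonlocal box of Popescu and Rohrlich (1994).

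Our main result is the second answer. If $k$ identically distributed observations obey the rule, then they carry at least $1/k$ and at most
$$\gamma_k=\frac{1}{1-(1-1/k)^k}$$
times the mutual information about the hypothesis that they would carry if they were independent. Here $\gamma_2=4/3$, and $\gamma_k$ increases to $e/(e-1)$, which is an upper bound even if the distributions differ. Each of $1/k$ and $\gamma_k$ is approached by examples that achieve the ratio against *all* independent sources with the same weights. We also give a comparison that involves no prior. If $k$ such observations reliably identify which of $m$ hypotheses holds, then so do $O(k\log\log m)$ independent ones, and this order is optimal.

Section 2 describes the distributions that obey the rule, and Section 3 determines when they can be explained by independence. Sections 4 and 5 give the two comparisons. Section 6 shows what goes wrong with zero weights. Proofs are collected in Appendix A.

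## 2. Weights of Evidence and Their Combination

Let $\mathcal H$ be a set of $m$ hypotheses and $\mathcal O$ a finite set of observations. An evidence space assigns to each $h\in\mathcal H$ a probability measure $\mu_h$ on $\mathcal O$, its likelihood function, such that every observation is possible under some hypothesis. The weight that $x\in\mathcal O$ lends to $h$ is $\mu_h(x)/\sum_{h'}\mu_{h'}(x)$ (Shafer, 1982). A function $f(x,h)$ that arises in this way is a *weight function*. It is *positive* if it never takes the value 0.

Weights need not determine likelihoods. Define
$$P(f)=\Big\{a\in\mathbb R_{\ge0}^{\mathcal O}:\ \sum_x a(x)f(x,h)=1\text{ for all }h\in\mathcal H\Big\}.$$
HP (Theorem 2.4) show that $f$ is a weight function if and only if each $f(x,\cdot)$ is a probability measure (**WF1**) and $P(f)$ contains a strictly positive point (**WF2**). The coordinates of each point of $P(f)$ then sum to $m$, so $P(f)$ is a polytope. Its points correspond to the families of likelihood functions $\mu_h(x)=a(x)f(x,h)$ that have weights $f$, where we now allow some observations never to occur.

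Suppose that there are $k$ sources, and that source $i$ has observations $\mathcal O_i$ and weight function $f_i$. A *joint space* $\nu$ assigns to each $h$ a probability measure $\nu_h$ on $\mathcal O_1\times\dots\times\mathcal O_k$. For $S\subseteq[k]=\{1,\dots,k\}$, we write $x_S$ for the part of the tuple $x$ indexed by $S$, and $\nu_h(x_S)$ for its probability.

**Definition 2.1:** A joint space $\nu$ is a *model* of $(f_1,\dots,f_k)$ if, for every nonempty $S\subseteq[k]$, every $x_S$ that is possible under some hypothesis, and every $h$,
$$\frac{\nu_h(x_S)}{\sum_{h'}\nu_{h'}(x_S)}=\frac{\prod_{i\in S}f_i(x_i,h)}{\sum_{h'}\prod_{i\in S}f_i(x_i,h')}.$$
A model is *independent* if each $\nu_h$ is a product measure.

The right-hand side is Dempster's Rule applied to the individual weights. Thus, in a model, an agent who uses the rule updates correctly no matter which sources she consults. The independent models are those of the form $\nu_h(x)=\prod_i a_i(x_i)f_i(x_i,h)$ with $a_i\in P(f_i)$. The other models have a similar description.

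**Proposition 2.2:** *Let $f_1,\dots,f_k$ be positive. A joint space $\nu$ is a model if and only if*
$$\nu_h(x)=c(x)\prod_{i=1}^k f_i(x_i,h)\tag{1}$$
*for a function $c\ge0$ with the following property:*

**C.** *For every $i$ and every choice of the $x_j$ with $j\ne i$, the sum $\sum_{x_i}c(x)f_i(x_i,h)$ does not depend on $h$.*

*In that case, for all $h_1,\dots,h_k\in\mathcal H$,*
$$\sum_x c(x)\prod_{i=1}^k f_i(x_i,h_i)=1.\tag{2}$$

Equation (2) says that we still get a probability measure if a different hypothesis is fed to each source. This never happens in the situation being modeled, but it is the key to the bounds in Section 4.

**Example 2.3:** Both experts have the weight function given by $f(x,\text{genuine})=(3+x)/6$. We have $c(x_1,x_2)=16/(19|x_1x_2|)$ on the eight pairs in the table, and $c=0$ elsewhere. Property **C** says that $\sum_{x_1}c(x_1,x_2)x_1=0$ for each $x_2$, and symmetrically. Each of these sums has two nonzero terms, which cancel.

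## 3. Explaining the Rule by Independence

The explanation that failed for the experts can be made precise as follows.

**Definition 3.1:** A model $\nu$ is *separable* if there are finitely many independent models $\nu^\lambda$ of the same weight functions, and probabilities $p_\lambda$, such that $\nu_h=\sum_\lambda p_\lambda\nu^\lambda_h$ for all $h$.

Equivalently, we can adjoin a finite-valued variable $\lambda$ with two properties: the sources are independent given $h$ and $\lambda$, and learning $\lambda$ never changes the weight of a set of observations, including the empty set. Indeed, irrelevance for the empty set says that the distribution of $\lambda$ does not depend on $h$. Irrelevance for source $i$ then says that it still has weights $f_i$ given $\lambda$. The converse is immediate from the form of independent models.

Every mixture of independent models is a model. The next theorem says when there are no others.

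**Theorem 3.2:** *Let $f_1,\dots,f_k$ be positive weight functions.*

*(a) All their models are independent if and only if at most one $P(f_i)$ has more than one point.*

*(b) All their models are separable if and only if at most one $P(f_i)$ is not a simplex.*

With two hypotheses, the condition can be read directly from the weights. Say that $x$ *favors* $h$ if $f(x,h)>1/2$.

**Corollary 3.3:** *Positive weight functions over two hypotheses have a nonseparable model if and only if at least two of the sources have at least two observations favoring each hypothesis.*

So the four scores used by our experts are all needed.

## 4. The Information in Combined Evidence

All models of the same weight functions lead to the same posterior from the same prior and observations. They differ in how often the observations occur, and hence in how much an agent can expect to learn.

Given a prior $\pi$, draw a hypothesis $\mathbf h$ from $\pi$ and then $X=(X_1,\dots,X_k)$ from $\nu_{\mathbf h}$. Let $I_\pi(\nu)$ be the mutual information $I(\mathbf h;X)$. We write $H$ for entropy and take $\log$ to base 2. With $f(x,h)=\prod_i f_i(x_i,h)$ and $F(x)=\sum_h\pi(h)f(x,h)$, Equation (1) gives
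$$I_\pi(\nu)=\sum_x c(x)\sum_h\pi(h)f(x,h)\log\frac{f(x,h)}{F(x)}.\tag{3}$$
This is linear in $c$. The information in a separable model is therefore an average of the information in independent models, and a hidden circumstance gains nothing over the best of them.

For independent sources, the information in several observations is at most the sum of the information in each (see, e.g., Krause & Guestrin, 2005). Equation (2) lets us extend this to all models.

**Lemma 4.1:** *For every model $\nu$ of positive weight functions and every prior $\pi$, we have $I_\pi(\nu)\le\sum_i I(\mathbf h;X_i)$.*

The sum can be $k$ times the information in independent sources, so a single application of the lemma is not enough. We apply it repeatedly, to the posteriors reached by an agent who is making independent observations. Let $\nu^\times$ be the independent model in which each source has the same likelihood functions as in $\nu$.

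**Theorem 4.2:** *For every model $\nu$ of $k$ positive weight functions and every prior $\pi$,*
$$\frac1k\,I_\pi(\nu^\times)\le I_\pi(\nu)\le\frac{e}{e-1}\,I_\pi(\nu^\times).$$
*If all the sources have the same likelihood functions, then $e/(e-1)$ can be replaced by $\gamma_k$.*

The constant is familiar from submodular optimization. Our proof uses the recurrence of Nemhauser, Wolsey, and Fisher (1978) and a Poisson argument like that of Calinescu, Chekuri, Pál, and Vondrák (2007). For separable models, the upper bound is closely related to the correlation gap of Agrawal, Ding, Saberi, and Ye (2010), since the hidden variable makes a correlated choice of independent experiments. A nonseparable model cannot be described by such a choice.

Of course, $\nu^\times$ is only one independent model. Perhaps another would always do as well as $\nu$. In the worst case, however, the freedom to choose does not help at all.

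**Theorem 4.3:** *Let $k\ge2$ and $\eta>0$. For each of the following statements, there are a positive weight function $f$, a prior $\pi$, and a model $\nu$ of $k$ copies of $f$, whose sources have the same likelihood functions, for which the statement holds.*

*(a) $I_\pi(\nu)>(\gamma_k-\eta)\,I_\pi(\nu')$ for every separable model $\nu'$ of $k$ copies of $f$.*

*(b) $I_\pi(\nu)<(1/k+\eta)\,I_\pi(\nu')$ for every separable model $\nu'$ of $k$ copies of $f$.*

Roughly speaking, the hypothesis contains several long words, and each source reports one of them. The addresses of the words are scrambled, so independent sources pick words essentially at random, whatever their likelihood functions. Sources that need only obey Dempster's Rule can arrange to pick distinct words, or to pick the same word. The scrambling is a unique game that has good consistent local solutions and no good global one, as in the work of Charikar, Makarychev, and Makarychev (2009).

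This construction uses a great many hypotheses. If we want only some advantage over independence, very few are needed.

**Theorem 4.4:** *(a) Positive weight functions over two hypotheses have an independent model $\nu^*$ such that $I_\pi(\nu)\le I_\pi(\nu^*)$ for all their models $\nu$ and all priors $\pi$.*

*(b) There are a positive weight function $f$, with three hypotheses and six observations, and a model of $(f,f)$ that carries more information under the uniform prior than every separable model of $(f,f)$.*

## 5. Identifying the Hypothesis

Weights of evidence are meant for situations where no prior is given, so we would also like a comparison that does not mention one. Say that some observations *identify the hypothesis* if there is a rule, possibly randomized, that guesses $h$ from them with probability at least $0.9$ under every hypothesis $h$.

**Theorem 5.1:** *(a) Let $\nu$ be a model of $k$ positive weight functions over $m\ge2$ hypotheses, whose sources all have likelihood functions $(\mu_h)$. If its observations identify the hypothesis, then so do $43\lceil\frac{10}{9}k\ln(20\log m)\rceil$ independent observations with likelihood functions $(\mu_h)$.*

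*(b) For every $k\ge2$ and every power of two $m\ge2$, there is such a model whose observations identify the hypothesis, but for which more than $(k-1)\ln\log m$ independent observations are needed.*

The proofs of Theorems 4.2 and 5.1(a) use Dempster's Rule only through Lemma 4.1. For that, it suffices that Definition 2.1 hold when $S$ is a singleton or an initial segment of $[k]$. In that case $(X_1,\dots,X_{i-1})$ and $X_i$ form a model with two sources and positive weights, and the lemma follows by induction from its two-source case. These bounds therefore apply to an agent who, as in the runs of HP, receives the observations in a fixed order.

## 6. Positive Versus Zero Weights

The bounds above do not depend on how small the weights are. One might expect them to extend to zero weights by continuity, but they do not.

**Example 6.1:** Let $m=2r+1$. Given $h$, split the other hypotheses uniformly at random into a first and a second set of size $r$. Source $i$ reports the union of $\{h\}$ and the $i$th set. The weight of a report is uniform on the reported set. The two reports meet only in $h$, so Dempster's Rule correctly puts all the weight on $h$.

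Under the uniform prior, the pair carries $\log m$ bits. A single report carries $\log(m/(r+1))<1$ bit, so two independent reports carry less than two bits. The ratio is unbounded.

What fails is the derivation of **C**. Once the first source has ruled out a hypothesis, the rule no longer constrains how the second would have behaved under it. An arbitrarily small positive weight keeps that constraint in force.

## 7. Conclusion

For positive weights, Dempster's Rule admits forms of dependence that no irrelevant hidden variable explains, and the polytopes defined by **WF2** determine when they can occur. Such dependence does not affect the posterior that follows from given observations. It can make the sources more informative than any independent sources with the same weights, but only by a factor of at most $e/(e-1)$, and no smaller constant works in general. We have not determined the best factor for a fixed number $m\ge3$ of hypotheses, nor the analogue of Theorem 3.2 for zero weights.

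## Appendix A. Proofs

**Proposition 2.2:** *For positive weight functions, a joint space is a model if and only if it has the form (1) with $c\ge0$ satisfying **C**. In that case, (2) holds.*

*Proof.* Definition 2.1 says exactly that for each nonempty $S$ there is a function $c_S\ge0$ with
$$\nu_h(x_S)=c_S(x_S)\prod_{i\in S}f_i(x_i,h)\quad\text{for all }h.$$
This also holds for $S=\emptyset$, with $c_\emptyset=1$.

If $\nu$ is a model, take $c=c_{[k]}$. Sum (1) over $x_i$ and divide by the positive number $\prod_{j\ne i}f_j(x_j,h)$. The sum in **C** is then seen to equal $c_{[k]\setminus\{i\}}(x_{[k]\setminus\{i\}})$, which does not depend on $h$.

Conversely, suppose that **C** holds. For fixed $x_S$, consider
$$\sum_{x_{[k]\setminus S}}c(x)\prod_{i\notin S}f_i(x_i,h_i).$$
Summing over $x_i$ first shows that this is unchanged when $h_i$ is changed. So it does not depend on any of the $h_i$; call it $c_S(x_S)$. Setting every $h_i$ equal to $h$ gives the required formula for $\nu_h(x_S)$. The case $S=\emptyset$ gives (2). ∎

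The last argument also shows that every nonzero $c\ge0$ satisfying **C** has a positive multiple that defines a model.

For the next proof, recall that a closed convex cone in a finite-dimensional space is *proper* if it spans the space and contains no line. The *minimal tensor product* of proper cones $K_i\subseteq\mathcal V_i$ consists of the finite sums of tensors $a_1\otimes\dots\otimes a_k$ with $a_i\in K_i$. Their *maximal tensor product* consists of the $c\in\bigotimes_i\mathcal V_i$ such that $(\varphi_1\otimes\dots\otimes\varphi_k)(c)\ge0$ whenever each linear functional $\varphi_i$ is nonnegative on $K_i$.

Aubrun et al. (2021, Corollary 4) prove that the two products are equal if and only if at most one $K_i$ is not generated by a basis of $\mathcal V_i$. The case of two polyhedral cones is due to Aubrun, Lami, and Palazuelos (2019).

**Theorem 3.2:** *For positive $f_1,\dots,f_k$, (a) all models are independent if and only if at most one $P(f_i)$ has more than one point, and (b) all models are separable if and only if at most one $P(f_i)$ is not a simplex.*

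*Proof.* Let $\mathcal V_i$ be the space of $a\in\mathbb R^{\mathcal O_i}$ for which $\sum_x a(x)f_i(x,h)$ does not depend on $h$. Let $K_i$ consist of its nonnegative members. Then $K_i$ is the cone over $P(f_i)$. By **WF2**, it contains a strictly positive vector, so it spans $\mathcal V_i$ and is proper. Property **C** says that, for each $i$, every section of $c$ in the $i$th variable lies in $\mathcal V_i$. Equivalently, $c\in\bigotimes_i\mathcal V_i$.

For (a), suppose that $P(f_i)=\{a_i\}$ for all $i\ge2$. Then these $\mathcal V_i$ are lines, so $c=b\otimes a_2\otimes\dots\otimes a_k$ for some $b\geq 0$, and each $\nu_h$ is a product measure. Conversely, suppose that $a\ne a'$ lie in $P(f_1)$ and $b\ne b'$ lie in $P(f_2)$. Each pair is linearly independent, since the coordinates of all four points sum to $m$. Thus $\frac12(a\otimes b+a'\otimes b')$ has rank 2. Tensoring it with points of the remaining polytopes gives a model that is not independent.

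For (b), Farkas' Lemma shows that the functionals on $\mathcal V_i$ that are nonnegative on $K_i$ are the nonnegative combinations of the evaluations $a\mapsto a(x)$. The maximal tensor product is therefore the set of $c\ge0$ satisfying **C**. Up to scaling, its nonzero elements are the models.

An element of the minimal tensor product is a nonnegative combination of products of points of the $P(f_i)$. It satisfies (2) exactly when the coefficients sum to 1. So a model is separable if and only if $c$ lies in the minimal tensor product. Finally, $K_i$ is generated by a basis if and only if $P(f_i)$ is a simplex. The quoted theorem now gives the result. ∎

**Corollary 3.3:** *Positive weight functions over two hypotheses have a nonseparable model if and only if at least two of the sources have at least two observations favoring each hypothesis.*

*Proof.* Suppose that a source has $p$ observations favoring $h_1$, $q$ favoring $h_2$, and $r$ favoring neither. Its cone is
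$$\Big\{a\ge0:\sum_x a(x)\big(f(x,h_1)-f(x,h_2)\big)=0\Big\}.$$
If $p=q=0$, this is an orthant. Otherwise $p,q\ge1$ by **WF2**, and the cone has dimension $p+q+r-1$. Its extreme rays are supported on a single neutral observation or on two observations favoring opposite hypotheses, so there are $pq+r$ of them. It is generated by a basis exactly when these two numbers agree, that is, when $(p-1)(q-1)=0$. Now apply Theorem 3.2(b). ∎

**Lemma 4.1:** *For every model $\nu$ of positive weight functions and every prior $\pi$, we have $I_\pi(\nu)\le\sum_i I(\mathbf h;X_i)$.*

*Proof.* Let $F_i(x_i)=\sum_h\pi(h)f_i(x_i,h)$. The distribution of $X$ is $p(x)=c(x)F(x)$. Define $\tilde p(x)=c(x)\prod_iF_i(x_i)$. Averaging (2) over $h_1,\dots,h_k$ drawn independently from $\pi$ shows that $\tilde p$ is also a probability measure. Applying (3) to $\nu$ and to each single source gives
$$\sum_iI(\mathbf h;X_i)-I_\pi(\nu)=\mathbb E\log\frac{F(X)}{\prod_iF_i(X_i)}=\sum_{x:\,c(x)>0}p(x)\log\frac{p(x)}{\tilde p(x)}.\tag{4}$$
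The right-hand side is a relative entropy, and so is nonnegative. ∎

**Theorem 4.2:** *For every model $\nu$ of $k$ positive weight functions and every prior, $\frac1kI_\pi(\nu^\times)\le I_\pi(\nu)\le\frac e{e-1}I_\pi(\nu^\times)$. If the sources have the same likelihood functions, then $e/(e-1)$ can be replaced by $\gamma_k$.*

*Proof.* Lemma 4.1 applied to $\nu^\times$ gives $I_\pi(\nu^\times)\le\sum_iI(\mathbf h;X_i)\le kI_\pi(\nu)$, which is the lower bound.

For the upper bound, let $Y_1,Y_2,\dots$ be independent of each other and of $X$, given $\mathbf h$. Each $Y_t$ consists of a uniformly random index $i\in[k]$ and a fresh observation drawn from the likelihood function of source $i$. Put $J_t=I(\mathbf h;Y_{\le t})$.

Conditioning on $Y_{\le t}$ changes the distribution of $\mathbf h$, but not that of $X$ given $\mathbf h$. We can therefore apply Lemma 4.1 with the posterior as prior, and average, to get
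$$k(J_{t+1}-J_t)=\sum_iI(\mathbf h;X_i\mid Y_{\le t})\ge I(\mathbf h;X\mid Y_{\le t}).\tag{5}$$
By the chain rule, the right-hand side is at least $I_\pi(\nu)-J_t$. Hence $I_\pi(\nu)-J_{t+1}\le(1-1/k)(I_\pi(\nu)-J_t)$. Since $J_0=0$,
$$J_t\ge\big(1-(1-1/k)^t\big)I_\pi(\nu).\tag{6}$$
If the sources have the same likelihood functions, then $J_k=I_\pi(\nu^\times)$, and we obtain the bound $\gamma_k$.

In general, let $G(n_1,\dots,n_k)$ be the information in a sample containing $n_i$ observations from each source $i$, all independent given $\mathbf h$. Adding a fresh observation $Z$ to a sample $W$ increases the information by $H(Z\mid W)-H(Z\mid\mathbf h)$, which cannot increase as $W$ grows. Thus $G$ is concave in each argument.

Let $T$ be Poisson with mean $k$, independent of everything else. The numbers $N_1,\dots,N_k$ of times that the indices occur in $Y_1,\dots,Y_T$ are independent Poisson variables with mean 1. Jensen's inequality, applied to one argument at a time, and (6) give
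$$I_\pi(\nu^\times)=G(1,\dots,1)\ge\mathbb E\,G(N_1,\dots,N_k)=\mathbb E\,J_T\ge(1-e^{-1})I_\pi(\nu),$$
since $\mathbb E(1-1/k)^T=e^{-1}$. ∎

The proof of Theorem 4.3 needs a combinatorial lemma. It is a version of the gap for unique games of Charikar et al. (2009), and we give a direct proof of the form that we use. Clustering at a random scale and repairing nearly consistent distributions are ideas from Khot and Saket (2009) and Raghavendra and Steurer (2009).

Given a finite set $V$, a *box* $A$ assigns to each $\mathbf v\in V^k$ a probability measure $A(\cdot\mid\mathbf v)$ on tuples of labels $\boldsymbol\ell\in\mathbb Z_N^k$, in such a way that, for every $S$, the distribution of $\boldsymbol\ell_S$ depends only on $\mathbf v_S$.

**Lemma A.1:** *Let $k,N\ge2$ and $0<\epsilon<1$. There are a regular bipartite graph with sides $U$ and $V$, a function $g$ from its edges to $\mathbb Z_N$, and a box $B$ such that:*

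*(i) each single label is uniformly distributed under $B(\cdot\mid\mathbf v)$;*

*(ii) if $v_1,\dots,v_k$ are all adjacent to $u$, then the values $\ell_i+g(u,v_i)$ are all equal with probability at least $1-\epsilon$ under $B(\cdot\mid\mathbf v)$;*

*(iii) for all $\sigma:V\to\mathbb Z_N$ and $\tau:U\to\mathbb Z_N$, at most a fraction $1/N+\epsilon$ of the edges satisfy $\sigma(v)+g(u,v)=\tau(u)$.*

*Proof.* Choose integers $R\ge k^2N^k/\epsilon$ and $D>\max(2,\epsilon^{-2}\ln N)$. There are finite $D$-regular graphs of arbitrarily large girth (Erdős & Sachs, 1963). Passing to the bipartite double cover gives a $D$-regular bipartite graph with girth greater than $3\cdot2^R$. Let $n=|U|=|V|$.

Choose $g$ uniformly at random. By Hoeffding's inequality, a given pair $(\sigma,\tau)$ violates (iii) with probability at most $e^{-2\epsilon^2nD}<N^{-2n}$. There are $N^{2n}$ pairs, so we can fix a $g$ satisfying (iii).

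Two vertices $v,v'\in V$ at distance at most $2^R$ are joined by a unique shortest path. Define $s(v,v')$ by following this path, adding $g$ on each step from $V$ to $U$ and subtracting it on each step from $U$ to $V$. If $v,v',v''$ are pairwise within distance $2^R$, the three paths have too few edges to contain a cycle. A closed walk in a tree crosses each edge equally often in both directions, so
$$s(v,v')+s(v',v'')=s(v,v'').\tag{7}$$

Call a scale $r\in[R]$ *good* for $\mathbf v_S$ if no two of its entries have distance in $(2^r,2^{r+1}]$. At most $\binom k2$ scales are not good for a given $\mathbf v$. At a good scale, the triangle inequality shows that having $v_i$ and $v_j$ within distance $2^r$ is an equivalence relation on $S$.

In that case, let $Q_{r,S}(\cdot\mid\mathbf v_S)$ be uniform on the $\boldsymbol\ell_S$ that satisfy $\ell_j=\ell_i+s(v_i,v_j)$ for all equivalent $i$ and $j$. By (7), this amounts to picking any representative of each class, giving the representatives independent uniform labels, and deducing the remaining labels. Consequently, if $T\subseteq S$, then $r$ is also good for $\mathbf v_T$, and the marginal of $Q_{r,S}$ on $T$ is $Q_{r,T}$.

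For a character $\chi$ of $\mathbb Z_N^k$, let $S(\chi)$ be the set of coordinates on which it depends. If $r$ is good for $\mathbf v_{S(\chi)}$, let $\beta_r(\chi,\mathbf v)$ be the expectation of $\overline\chi$ under $Q_{r,S(\chi)}$. Otherwise, let it be 0. Define
$$B_r(\boldsymbol\ell\mid\mathbf v)=N^{-k}\sum_\chi\beta_r(\chi,\mathbf v)\chi(\boldsymbol\ell).$$
This is real, because conjugate characters have conjugate coefficients, and its absolute value is at most 1. Summing over the coordinates outside $S$ removes all characters with $S(\chi)\not\subseteq S$, so the result depends only on $\mathbf v_S$. The result is 1 if $S=\emptyset$, and is $1/N$ if $|S|=1$. If $r$ is good for $\mathbf v$, Fourier inversion gives $B_r=Q_{r,[k]}\ge0$.

Now put
$$B=\epsilon N^{-k}+\frac{1-\epsilon}{R}\sum_{r=1}^RB_r.$$
The scales that are not good contribute at least $-\binom k2/R\ge-\epsilon N^{-k}$. Hence $B\ge0$, and $B$ is a box satisfying (i).

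If all the $v_i$ are adjacent to $u$, their distances are at most 2. Every scale is then good, there is one class, and $s(v_i,v_j)=g(u,v_i)-g(u,v_j)$. So each $B_r$ gives probability 1 to the event in (ii), and (ii) follows. ∎

**Theorem 4.3:** *Let $k\ge2$ and $\eta>0$. There are a positive $f$, a prior $\pi$, and a model $\nu$ of $k$ copies of $f$ with identical marginals such that (a) $I_\pi(\nu)>(\gamma_k-\eta)I_\pi(\nu')$ for all separable models $\nu'$. The same holds with (b) $I_\pi(\nu)<(1/k+\eta)I_\pi(\nu')$ in place of (a).*

*Proof.* We use parameters $N\ge k$, $\epsilon$, and $L\ge2$, to be chosen in that order. Take $U,V,g,B$ from Lemma A.1, and put $g(u,v)=0$ if $u$ and $v$ are not adjacent.

*The weight function.* For $u\in U$, let $q_u$ be the distribution on $V$ that picks a uniform neighbor of $u$ with probability $1-\epsilon$, and a uniform member of $V$ otherwise. Let $\mathcal Q$ be a finite set of strictly positive distributions on $V$ that contains every $q_u$ and spans $\mathbb R^V$. A *word* is a member of $\{0,1\}^L$. Let $\kappa(\cdot\mid w)$ return the word $w$ with probability $1-1/L$, and a uniformly random word otherwise.

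A hypothesis is a pair $(q,y)$, where $q\in\mathcal Q$ and $y$ is any function from $V\times\mathbb Z_N$ to words. An observation is a triple $(v,\ell,d)$ consisting of a member of $V$, a label, and a word. Let $f$ be the weight function of the likelihood functions
$$\mu_{q,y}(v,\ell,d)=q(v)\,N^{-1}\,\kappa(d\mid y(v,\ell)).$$
These are strictly positive, so $f$ is positive.

*The models.* Each box $A$ defines a joint space
$$\nu^A_{q,y}(\mathbf v,\boldsymbol\ell,\mathbf d)=A(\boldsymbol\ell\mid\mathbf v)\prod_iq(v_i)\,\kappa(d_i\mid y(v_i,\ell_i)).$$
To find its marginal on $S$, sum out the words, then the labels, and then the vertices outside $S$. Since $A$ is a box, what remains is $\prod_{i\in S}q(v_i)\kappa(d_i\mid y(v_i,\ell_i))$ times a factor that does not depend on the hypothesis. So $\nu^A$ is a model.

Every independent model arises in this way from a product box $\prod_i\sigma_i(\ell_i\mid v_i)$. To see this, note that likelihood functions with weights $f$ have the form $b(v,\ell,d)\,q(v)\,\kappa(d\mid y(v,\ell))$ with $b\ge0$, and have total mass 1 under every hypothesis. Changing the single entry $y(v,\ell)$ shows that
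$$\sum_db(v,\ell,d)\kappa(d\mid w)=\Big(1-\frac1L\Big)b(v,\ell,w)+\frac{2^{-L}}{L}\sum_db(v,\ell,d)$$
does not depend on $w$. So we can write $b(v,\ell,d)=\sigma(\ell\mid v)$. Then $\sum_vq(v)\big(\sum_\ell\sigma(\ell\mid v)-1\big)=0$ for all $q\in\mathcal Q$. As $\mathcal Q$ spans $\mathbb R^V$, each $\sigma(\cdot\mid v)$ is a probability measure.

*The prior.* Choose $u\in U$ and a list $z=(z_j)_{j\in\mathbb Z_N}$ of words, uniformly and independently. Take the hypothesis to be $(q_u,y)$, where $y(v,\ell)=z_{\ell+g(u,v)}$. This defines $\pi$. Source $i$ now reports a noisy copy of the word with address $j_i=\ell_i+g(u,v_i)$. Let $M(A)$ be the expected number of distinct addresses in the model $\nu^A$. We claim that, for every box $A$,
$$(L-2)M(A)\le I_\pi(\nu^A)\le L\,M(A)+\log|U|.\tag{8}$$

The observations depend on $(u,z)$ only through the hypothesis, and $z$ is independent of $(u,\mathbf v,\boldsymbol\ell)$. Hence
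$$I_\pi(\nu^A)=I(u,z;X)=I(u;X)+I(z;\mathbf d\mid u,\mathbf v,\boldsymbol\ell).$$
The first term lies between 0 and $\log|U|$. For the second, fix $(u,\mathbf v,\boldsymbol\ell)$ with $t$ distinct addresses. Then $\mathbf d$ depends on $z$ only through $t$ words, whose joint entropy is $tL$. Given a noisy copy, each of these words has entropy at most 2: one bit says whether $\kappa$ used a random word, and $L$ more are needed with probability $1/L$. So the conditional information lies between $t(L-2)$ and $tL$. This proves (8).

*Independent sources.* For a product box, the addresses are independent given $u$. Let $p_{i,u}$ be the distribution of $j_i$ given $u$. By averaging, (iii) also holds in expectation for the randomized labeling $\sigma_i$. Taking $\tau(u)$ to be a most likely value under $p_{i,u}$, and allowing for the probability $\epsilon$ of a uniform vertex, gives
$$\mathbb E_u\max_jp_{i,u}(j)\le1/N+2\epsilon.$$
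A distribution $p$ on $\mathbb Z_N$ is within total variation distance $N(\max_jp(j)-1/N)$ of uniform. Thus $(j_1,\dots,j_k)$ is within distance $2kN\epsilon$ of uniform on $\mathbb Z_N^k$. Every product box therefore satisfies
$$|M(A)-M_0|\le2k^2N\epsilon,\qquad\text{where }M_0=N\big(1-(1-1/N)^k\big).\tag{9}$$

*Dependent sources.* With probability at least $1-k\epsilon$, all the $v_i$ are adjacent to $u$. By (ii), the box $B$ makes all addresses equal with probability at least $1-(k+1)\epsilon$. Let $B'$ be the box obtained from $B$ by adding $i$ to the $i$th label. Since $N\ge k$, it makes all addresses distinct with at least that probability. So
$$M(B)\le1+k(k+1)\epsilon,\qquad M(B')\ge k-k(k+1)\epsilon.\tag{10}$$
By (i), every source in $\nu^B$ and $\nu^{B'}$ has likelihood functions $\mu$.

For (a), take $\nu=\nu^{B'}$ and $N=k$, so that $k/M_0=\gamma_k$. For (b), take $\nu=\nu^B$ and $N$ so large that $1/M_0<1/k+\eta/2$. In each case, choose $\epsilon$ small enough and then $L$ large enough, noting that $|U|$ does not depend on $L$. Equations (8)–(10) give the required inequality for all independent models at once. By (3), it extends to all separable models. ∎

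**Theorem 4.4:** *(a) Positive weight functions over two hypotheses have an independent model that is at least as informative as every model, for every prior. (b) For some positive $f$ with three hypotheses and six observations, a model of $(f,f)$ is more informative under the uniform prior than every separable model.*

*Proof.* For (a), let $r_i=f_i(X_i,h_1)/f_i(X_i,h_2)$, and take expectations under $h_2$. In every model, $\prod_{i\in S}r_i$ is the likelihood ratio of $X_S$, and so has expectation 1. Writing $\pi_j=\pi(h_j)$, we have $I_\pi(\nu)=\mathbb E\,\phi(r_1\cdots r_k)$, where
$$\phi(r)=\pi_1r\log r-(\pi_1r+\pi_2)\log(\pi_1r+\pi_2)$$
is convex.

Let $r_i^-$ and $r_i^+$ be the least and greatest likelihood ratios of observations in $\mathcal O_i$. By **WF2**, $r_i^-\le1\le r_i^+$. Let $\psi$ be affine in each variable and agree with $\phi(r_1\cdots r_k)$ at the corners of $\prod_i[r_i^-,r_i^+]$. Convexity in each variable gives $\phi(r_1\cdots r_k)\le\psi(r_1,\dots,r_k)$ on this set. Every monomial in $\psi$ has expectation 1, so $I_\pi(\nu)\le\psi(1,\dots,1)$.

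Equality holds in the independent model in which source $i$ makes only observations with ratios $r_i^-$ and $r_i^+$, with probabilities under $h_2$ chosen to make the mean ratio 1. This model does not depend on $\pi$.

For (b), let $\mathcal H=\{0,1,2\}$, and let the observations be the six angles $\pm15^\circ+120^\circ j$. For small $\epsilon>0$, put
$$f(\theta,h)=\tfrac13\big(1+\epsilon\cos(\theta-120^\circ h)\big).$$
Write $\zeta(\theta)$ for the unit complex number with argument $\theta$. Call a distribution on the angles *balanced* if $\mathbb E\,\zeta(\theta)=0$. The points of $P(f)$ are three times the balanced distributions. The uniform distribution is balanced, so $f$ is a weight function. By Proposition 2.2, the models of $(f,f)$ are given by $c=9\tilde p$, where $\tilde p$ is a distribution on pairs $(\theta,\theta')$ under which each angle is balanced given the other.

The six vectors $f(\theta,\cdot)$ are permutations of one another. Under the uniform prior, a single source therefore carries the same information $I_0$ in every model. With $\Delta=\theta-\theta'$, we have $F=\frac19(1+\frac{\epsilon^2}2\cos\Delta)$ and $F_1=F_2=\frac13$. Since $\mathbb E_{\tilde p}\cos\Delta=0$, expanding (4) gives
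$$I_\pi(\nu)=2I_0-\frac{\epsilon^4}{16\ln2}\big(1+\mathbb E_{\tilde p}\cos2\Delta\big)+O(\epsilon^6),$$
uniformly in $\tilde p$. The set of possible $\tilde p$ does not depend on $\epsilon$. So it suffices to find one for which $\mathbb E\cos2\Delta$ is below its minimum over independent models.

Let $\tilde p$ be proportional to $2$, $1$, and $\sqrt3$ on pairs at angular distance $30^\circ$, $90^\circ$, and $120^\circ$, respectively, and let it be 0 elsewhere. Up to rotation and reflection, every balance condition is the identity
$$2\zeta(-30^\circ)+\zeta(90^\circ)+\sqrt3\,\zeta(120^\circ)+\sqrt3\,\zeta(-120^\circ)=0.$$
For this model, $\mathbb E\cos2\Delta=-\sqrt3/(3+2\sqrt3)=-(2-\sqrt3)$.

In an independent model, $\mathbb E\cos2\Delta=\mathrm{Re}(\alpha\overline{\alpha'})$, where $\alpha=\mathbb E\,\zeta(2\theta)$ and $\alpha'=\mathbb E\,\zeta(2\theta')$. This is bilinear in the two distributions, so its minimum is attained at a pair of extreme balanced distributions. No two of the angles are opposite, so these are supported on the triangles that contain the origin. There are eight such triangles, obtained by choosing one angle from each pair $120^\circ j\pm15^\circ$.

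Two of the triangles are equilateral and have $\alpha=0$. The other six are the images of $(15^\circ,105^\circ,225^\circ)$, with masses proportional to $(\sqrt3,1,2)$, under the group generated by negation and rotation by $120^\circ$. For this triangle, $\alpha=\sqrt2\,\zeta(75^\circ)/(1+\sqrt3)$. So all six have $|\alpha|^2=2-\sqrt3$, and their arguments are $\pm75^\circ+120^\circ j$. No two of these arguments differ by $180^\circ$. The minimum over independent models is thus strictly greater than $-(2-\sqrt3)$. Separable models are covered by (3). ∎

**Theorem 5.1:** *(a) If a model of $k$ positive weight functions with identical marginals identifies one of $m\ge2$ hypotheses, then so do $43\lceil\frac{10}9k\ln(20\log m)\rceil$ independent observations with those marginals. (b) For $k\ge2$ and $m\geq 2$ a power of two, more than $(k-1)\ln\log m$ may be needed.*

*Proof.* For (a), let $\hat h$ be the guess made from $X$, and let $\pi$ be any prior. Define a distribution on hypotheses by $\rho(h\mid\hat h)=0.9\cdot\mathbf 1[h=\hat h]+0.1\,\pi(h)$. Given $\mathbf h=h$, the quantity $-\log\rho(h\mid\hat h)$ is at most $-\log0.9$ if the guess is right. Otherwise it takes the larger value $-\log(0.1\,\pi(h))$, and this has probability at most $0.1$. Hence
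$$H(\mathbf h\mid X)\le H(\mathbf h\mid\hat h)\le\mathbb E\big[-\log\rho(\mathbf h\mid\hat h)\big]\le0.47+0.1\,H(\pi).$$
So $I_\pi(\nu)\ge0.9\,H(\pi)-0.47$ for every prior.

Let $H_t=H(\mathbf h\mid Y_{\le t})$, with $Y_t$ as in the proof of Theorem 4.2. The indices in the $Y_t$ can be dropped, since the sources have the same likelihood functions. Applying the last inequality to the posteriors in (5) gives $k(H_t-H_{t+1})\ge0.9H_t-0.47$. Since $H_0\le\log m$, it follows that
$$H_t\le\frac{0.47}{0.9}+e^{-0.9t/k}\log m.$$
For $t=\lceil\frac{10}9k\ln(20\log m)\rceil$, we get $H_t\le0.573<\log(3/2)$.

The largest probability in a distribution of entropy $s$ is at least $2^{-s}$. By Jensen's inequality, guessing a most probable hypothesis from $Y_{\le t}$ succeeds with probability at least $2^{-H_t}>2/3$. This holds for every prior, with the same $t$. The minimax theorem therefore gives one randomized rule that succeeds with probability at least $2/3$ under every hypothesis. Apply it to 43 independent samples and take the most frequent answer. By Hoeffding's inequality, the error is at most $e^{-43/18}<0.1$.

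For (b), let $m=2^n$ and $\mathcal H=\{0,1\}^n$. Assign each coordinate to one of the $k$ sources, uniformly and independently. Each source reports its set of coordinates and their bits, with each bit flipped independently with probability $1/(10n)$. The weights are positive and the sources have the same likelihood functions. This is a separable model, with the assignment as its hidden variable. Reading off the reported bits succeeds with probability at least $0.9$.

With $t$ independent observations, each coordinate is missed independently with probability $p=(1-1/k)^t\ge e^{-t/(k-1)}$. Under the uniform prior, the missed bits remain uniform, so every rule succeeds with probability at most $(1-p/2)^n$. If $t\le(k-1)\ln n$, then $p\ge1/n$, and this probability is at most $e^{-1/2}<0.9$. ∎
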